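# Resolvent Complexity of Linear Variational Inequalities and Relaxed Monotonicity in Reflexive Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many monotone problems must be solved in order to solve a nonmonotone variational inequality to accuracy $\varepsilon$. The feasible set is a closed convex subset of the unit ball of a reflexive Banach space. A deterministic algorithm accesses it through exact solutions of strictly monotone equilibrium problems, which include Bregman projections and monotone Bregman resolvents. For a bounded linear operator, we prove that the worst-case number of calls is polynomial in $1/\varepsilon$ if and only if the operator is symmetric or is relaxed monotone with a quadratic defect of finite rank. Now let the operator be nonsymmetric on a Hilbert space, and let its symmetric part have a compact negative part with eigenvalues $\lambda_i$. Then the number of calls lies between $V^{1/2}$ and $V=\prod_i\max\{1,\lambda_i/\varepsilon\}^{1/2}$, up to powers of $\varepsilon$ and a constant rescaling of $\varepsilon$. It equals $V$ in the same sense if the skew part has finite rank. We also give a polynomial upper bound for continuous generalized mixed variational-like inequalities with a quadratic defect of finite rank.

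## 1. Introduction

In what follows, $X\ne\{0\}$ is a real reflexive Banach space with dual $X^*$ and closed unit ball $B$, and $C\subseteq B$ is nonempty, closed and convex. Given $G\colon B^3\to\mathbb R$ and $b\colon B^2\to\mathbb R$, an *$\varepsilon$-solution* of the generalized mixed variational-like inequality problem (GMVLIP) is a point $u\in C$ with

$$G(v,u;u)+b(u,v)-b(u,u)\ge-\varepsilon,\quad\forall v\in C. \tag{1}$$

For $\varepsilon=0$ this is the problem of Aldosary, Cholamjiak, Ali and Farid [1]. If also $b\equiv0$, it is the problem of Preda et al. [2].

The choice $b\equiv0$, $G(v,u;w)=\langle Aw,v-u\rangle$ gives the variational inequality problem (VIP) of Hartman and Stampacchia [3], whose $\varepsilon$-solutions satisfy

$$\langle Au,u-v\rangle\le\varepsilon,\quad\forall v\in C. \tag{2}$$

Existence of solutions does not require monotonicity. Brezis [4] proved it for pseudomonotone operators in 1968. In 2003, Fang and Huang [5] proved it for relaxed monotone operators with a weakly lower semicontinuous defect. In 2009, Ernst and Théra [6] showed that a bounded linear operator on a Hilbert space has exact solutions on every bounded closed convex set only if it is pseudomonotone.

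The standard algorithms do rely on monotonicity. In 1976, Korpelevich [7] introduced the extragradient method

$$v_n=\operatorname{proj}_C(u_n-\theta Au_n),\qquad u_{n+1}=\operatorname{proj}_C(u_n-\theta Av_n), \tag{3}$$

and in 2004 Nemirovski [8] obtained its ergodic rate $O(1/n)$ for monotone Lipschitz operators.

In 2021, the authors of [1] proposed an inertial hybrid method for generalized relaxed $\alpha$-monotone $G$. Each step uses one Bregman resolvent and one Bregman projection. However, the proof of [1, Lemma 10] uses the inequality $\alpha(u,v)+\alpha(v,u)\ge0$, which forces $G$ to be monotone (Remark 1 below). This leaves open what resolvents and projections can achieve when monotonicity really fails.

Lower bounds are known when the *operator* is nonlinear and unknown. Hirsch, Papadimitriou and Vavasis [9] proved them for Lipschitz fixed-point problems, and Daskalakis, Skoulakis and Zampetakis [10] for constrained min-max problems. In the other direction, Vavasis [11] solved indefinite quadratic programs by discretizing the concave directions, and Kannan and Theobald [12] treated games of fixed rank similarly.

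Motivated by [1, 6, 9], we fix a *known linear* operator and let the feasible set vary. An algorithm may solve any strictly monotone problem over $C$ at unit cost. Our results for deterministic algorithms are as follows.

1. Polynomially many calls suffice for all $C$ exactly when $A$ is symmetric or has a quadratic monotonicity defect of finite rank (Theorem 2 and Corollary 1).
2. In Hilbert space, if $A$ is nonsymmetric and its defect is compact, the eigenvalues of the defect determine the cost. The bounds are sharp up to powers of $\varepsilon$ and a rescaling of $\varepsilon$ when the skew part has finite rank. In general they differ by a further square root (Theorem 3).
3. The polynomial upper bound for defects of finite rank holds for the nonlinear problem (1) with continuous data (Theorem 1).

The lower bounds are the main contribution. The idea of hiding a path comes from [9], thick embeddings of expanders go back to Kolmogorov and Barzdin [13], and our adversary is related to the separation game of [14]. The new steps are to realize the path with an arbitrarily weak skew term of rank two, and to show that a monotone subproblem reveals at most three of its edges. The upper bounds adapt ideas from [11, 12, 15].

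## 2. Preliminaries

*Definition 1* (see [2]). The trifunction $G$ is *generalized relaxed $\alpha$-monotone* if

$$G(v,u;v)-G(v,u;u)\ge\alpha(u,v),\quad\forall u,v, \tag{4}$$

where $\alpha(u,u+t(v-u))=o(t)$ as $t\downarrow0$. We call $\alpha$ a *quadratic defect of rank at most $r$* if $\alpha(u,v)=-|\ell(v-u)|^2$ for a bounded linear map $\ell\colon X\to\mathbb R^r$.

*Assumption 1.* The functions $G$ and $b$ are continuous and satisfy:

(i) $G(\cdot,u;w)$ and $b(u,\cdot)$ are convex;

(ii) $G(u,v;w)+G(v,u;w)=0$;

(iii) $b(u,u)-b(u,v)-b(v,u)+b(v,v)\ge0$.

*Remark 1.* Under (ii), the left side of (4) is symmetric in $u$ and $v$. Hence $\alpha(u,v)+\alpha(v,u)\ge0$ implies (4) with $\alpha=0$.

From now on, $A\colon X\to X^*$ is bounded and linear. We write $a(u,v)=\langle Au,v\rangle$ and $q(u)=a(u,u)$, and call $A$ *symmetric* if $a$ is symmetric. Vectors $u,v$ are *$a$-orthogonal* if $a(u,v)=a(v,u)=0$. For $G(v,u;w)=\langle Aw,v-u\rangle$, inequality (4) reads $q(v-u)\ge\alpha(u,v)$.

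*Definition 2.* The *index* $r(A)\le\infty$ is the supremum of the dimensions of the subspaces on which $q$ is negative definite.

**Lemma 1.** *$A$ has a quadratic defect of rank at most $r$ if and only if $r(A)\le r$.*

*Proof.* If $q\ge-|\ell\,\cdot|^2$, then $\ell$ is injective on every negative definite subspace. Conversely, take a negative definite subspace $E$ of maximal dimension. Decompose $x=x_E+x'$ orthogonally with respect to the symmetric part of $a$. Maximality gives $q(x')\ge0$. Hence $q(x)\ge q(x_E)=-|\ell x|^2$, where $\ell x$ lists the coordinates of $x_E$ in a $(-q)$-orthonormal basis. □

*Definition 3.* A *query* is a pair $(D,f)$, where $D\subseteq B$ is closed and convex and $f\colon D^2\to\mathbb R$ satisfies:

(i) $f(u,u)=0$, and $f(u,v)+f(v,u)<0$ for $u\ne v$;

(ii) $f(u,\cdot)$ is convex and lower semicontinuous;

(iii) $f(\cdot,v)$ is continuous on segments.

**Lemma 2** (see [16]). *If $(D,f)$ is a query and $D'\subseteq D$ is nonempty, closed and convex, then exactly one $u\in D'$ satisfies $f(u,v)\ge0$ for all $v\in D'$.*

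The *answer* to the query is this point for $D'=C\cap D$, or the report that $C\cap D=\emptyset$.

*Remark 2.* Let $g$ be a Legendre function with $B\subseteq\operatorname{int}\operatorname{dom}g$. The Bregman projection of $w$ onto $C\cap D$ is the answer for $f(u,v)=\langle\nabla g(u)-\nabla g(w),v-u\rangle$. This covers the projections onto $C$ intersected with half-spaces that hybrid methods use. Adding the left side of (1) to $f$ gives the resolvent $\operatorname{res}^g_{G,b}w$ of [1]. Under Assumption 1, it is the answer to a query whenever the sum is strictly monotone.

*Definition 4.* Consider deterministic algorithms that know $A$ and $\varepsilon$, have unlimited computing power, and access $C$ only through adaptively chosen queries. The *resolvent complexity* $Q_A(\varepsilon)$ is the least number of queries with which such an algorithm finds an $\varepsilon$-solution of (2) for every nonempty closed convex $C\subseteq B$. It is $\infty$ if no such number exists.

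Since $C$ may be any singleton, $Q_A(\varepsilon)\ge1$.

**Lemma 3** (see [4]). *If $q$ is weakly sequentially lower semicontinuous, then (2) has a solution with $\varepsilon=0$ for every $C$.*

**Lemma 4** (see [17]). *There is $h_0\in(0,1]$ with the following property. For every even $m\ge4$, there is a simple 3-regular graph on $m$ vertices in which at least $h_0j$ edges leave every set of $j\le m/2$ vertices.*

The space $X$ has an equivalent smooth and strictly convex norm [18]. For the upper bounds, let $g$ be a small multiple of its square. Then $\nabla g$ is strictly monotone and norm-to-weak continuous, and $\|\nabla g\|\le1$ on $B$.

## 3. Test Problems and Their Resolvents

We construct convex sets on which all approximate solutions lie near the end of a hidden path. Let $Z$ be a Hilbert space with norm $|\cdot|$, and write its inner product as a dot.

*Definition 5.* A graph with vertices in $Z$ and straight edges is *thick* if:

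(i) all degrees are at most 3 and all edges have length at least 100;

(ii) edges without a common vertex are at distance at least 100;

(iii) edges with a common vertex make an angle of at least $10^\circ$.

The edges meeting a ball of radius 40 are pairwise adjacent, so there are at most three of them.

Fix a thick graph whose vertices have norm at most $R$, where $R\ge1$, and fix a directed edge $p_0p_1$. A *path* is a finite or infinite sequence $P=(p_0,p_1,\dots)$ of distinct vertices in which consecutive vertices are adjacent. The *state* of an edge records whether $P$ uses it, and in which direction. Let $W_0$ be the convex hull of all vertices, and put $W=W_0+(W_0-W_0)$.

**Lemma 5.** *There are absolute constants $M\ge1$ and $\eta\in(0,1/16]$ such that the following holds, with $\Lambda=2(M+1)/\eta$ and*

$$\Omega=[-R-5,3]\times[-\eta,\eta]\times W.$$

*To each path $P$ one can assign a $C^1$ function $\Phi_P$ of $z=(w,\sigma,x)$ with these properties on $\Omega$.*

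*(i) $|\Phi_P|\le MR$, $|\nabla\Phi_P|\le M$, and $\nabla\Phi_P$ is $M$-Lipschitz. Moreover, $|\Phi_P-\Phi_{P'}|\le M$ for any two paths.*

*(ii) If the edges within distance 40 of $\bar x$ have the same states for $P$ and $P'$, then $\Phi_P=\Phi_{P'}$ wherever $|x-\bar x|\le1$.*

*(iii) Put $F_P(z)=\nabla\Phi_P(z)+(\Lambda\sigma,0,0)$. Suppose that $P$ is infinite, or that $x$ is at distance at least 5 from its last vertex. Then some $z'\in\Omega$ satisfies*

$$|z-z'|\le2,\qquad F_P(z)\cdot(z-z')\ge\eta/2. \tag{5}$$

*Proof.* We build a potential, depending on the parameter $w$, with an isolated branch of critical points that follows $P$. The variable $\sigma$ then drives $w$ upward on this branch and downward away from it.

*Step 1. A tube around the path.* Parametrize the polygon as $P(s)$. Traverse the first edge at unit speed, with $P(2\pi)=p_1$. Traverse each later edge, of length $l$, at constant speed in time $2\pi\lceil l/(2\pi)\rceil$. All speeds lie in $[1/2,1]$. Let $T\le\infty$ be the final time.

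Let $\gamma$, defined on $I=[-9,T-1]\cap\mathbb R$, be the convolution of $P$ with a fixed smooth even probability density supported in $[-1,1]$. Then $|\gamma-P|\le1$ and $|\gamma'|\le1$, and each higher derivative of $\gamma$ has an absolute bound. Also $\gamma(s)\in W_0$ and $\gamma'(s)\in W_0-W_0$. On $[-9,5]$, the curve is a straight line with unit speed.

With $c_0=(1-\cos10^\circ)/4$, we have

$$|\gamma(t)-\gamma(s)|\ge c_0\min\{|t-s|,1\}. \tag{6}$$

To see this, let $s<t$. Suppose that $[s-1,t+1]$ is covered by one edge or by two consecutive edges, with unit directions $d_1,d_2$. Then $(d_1+d_2)\cdot\gamma'\ge2c_0$ on $[s,t]$, which gives (6). Otherwise $P(s-1)$ and $P(t+1)$ lie on disjoint edges, and $|\gamma(t)-\gamma(s)|\ge96$.

Let $d(x)=\operatorname{dist}(x,\gamma(I))$, and let $\nu\le c_0/12$ be a small absolute constant. Suppose that $d(x)<3\nu$. By (6), the parameters $t$ with $|x-\gamma(t)|<3\nu$ lie in an interval of length at most $6\nu/c_0$. On that interval $|x-\gamma(t)|=O(\nu)$. For small $\nu$, the second derivative of $\frac12|x-\gamma(t)|^2$ therefore lies between $\frac12|\gamma'(t)|^2$ and $2|\gamma'(t)|^2$ there.

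Thus $x$ has a unique nearest parameter $s(x)$, which depends continuously on $x$. On the open set $U=\{x:d(x)<3\nu,\ s(x)\in\operatorname{int}I\}$, the implicit function theorem gives

$$\nabla s=\frac{\gamma'}{|\gamma'|^2-(x-\gamma)\cdot\gamma''},\qquad \nabla\frac{d^2}{2}=x-\gamma\perp\gamma',\qquad \nabla s\cdot\gamma'\ge\frac12, \tag{7}$$

where $\gamma$ and its derivatives are evaluated at $s(x)$. The first two derivatives of $s$ and $d^2$ have absolute bounds on $U$.

*Step 2. The potential.* For $s\le0$, put $\omega(s)=s$ and $\varphi(w,s)=\frac12(s-w)^2$. For $s\ge0$, put $\omega(s)=\sin s$ and

$$\varphi(w,s)=w^2\cos s-w\sin s\cos s-\tfrac13\cos^3s-\tfrac12w^2+\tfrac13 .$$

The values and first derivatives agree at $s=0$. For $|w|\le3$ and $s\ge-9$, both functions are bounded and have bounded Lipschitz derivatives. For $s\ge0$, differentiation gives

$$\varphi_s=(\sin s-w)\bigl(1+(w-\sin s)\sin s\bigr).$$

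Consequently, for all $s$,

$$|\varphi_s(w,s)|\ge\tfrac12|w-\omega(s)|\quad\text{if }|w-\omega(s)|\le\tfrac12. \tag{8}$$

Fix a smooth nondecreasing function $w\mapsto\hat w$ that equals $-3$ for $w\le-4$ and equals $w$ for $w\ge-2$. For $x\in U$, define

$$H(w,x)=\varphi(\hat w,s(x))+\tfrac12d(x)^2,\qquad \Delta(w,x)=d(x)^2+\bigl(\hat w-\omega(s(x))\bigr)^2 .$$

Put $x_*=\gamma(-3)$. Since $\gamma$ begins with a straight piece,

$$\Delta=2H=|x-x_*|^2\quad\text{if }w\le-4\text{ and either }\Delta<\nu^2\text{ or }|x-x_*|<\nu. \tag{9}$$

Choose the following smooth cutoffs with values in $[0,1]$.

- $\chi(x)$ is a product of fixed functions of $d^2$, $s$ and $T-s$. It equals 1 on $\{d\le\nu,\ -7\le s\le T-3\}$ and is supported in $\{d\le2\nu,\ -8\le s\le T-2\}$. The last factor is omitted if $T=\infty$.
- $\kappa$ equals 1 on $[0,\nu^2/2]$ and 0 on $[\nu^2,\infty)$.
- $\zeta(w)$ equals 1 for $w\le-R-4$ and 0 for $w\ge-4$, with $\zeta'=O(R^{-1})$ and $\zeta''=O(R^{-2})$.

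Let $h(y)=\frac12|y|^2$ for $|y|\le1$, and $h(y)=|y|-\frac12$ otherwise. Extending products with $\chi$ by zero outside $U$, set

$$\beta=2\chi\,\kappa(\Delta)-1,\qquad \Phi_P=(1-\zeta)\chi H+\zeta\,h(x-x_*)+\sigma\beta. \tag{10}$$

On $W$ we have $h(x-x_*)\le4R$. Hence the middle term of $\Phi_P$ has a bounded Lipschitz gradient, uniformly in $R$. It does not depend on $P$. For $|\sigma|\le1$, the other two terms have absolute bounds, as do their gradients and the Lipschitz constants of those gradients. This proves (i) with an absolute $M\ge1$, which we also take to bound $|\nabla\beta|$. Put $\eta=\nu^2/(8M)$.

The functions $\varphi$ and $\omega$ are $2\pi$-periodic for $s\ge0$, and the vertices $p_1,p_2,\dots$ are reached at multiples of $2\pi$. So for $|x-\bar x|\le1$, formula (10) depends only on the directed pieces of $P$ within distance 40 of $\bar x$. These pieces also show whether $P$ ends nearby. This proves (ii).

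*Step 3. Proof of (iii).* If $x\in U$ and $\Delta<\nu^2$, then $s(x)>-4$, and the hypothesis on $x$ gives $s(x)<T-3$. So $\chi=1$ near $x$. By (9), $\Phi_P=H+\sigma\beta$ near $x$. There are three cases.

*Case 1: $x\in U$ and $\nu^2/2<\Delta<\nu^2$.* Replace $x$ by $x'=\gamma(s)-\operatorname{sgn}(\varphi_s)\gamma'(s)\in W$. Then $|x-x'|\le2$. By (7) and (8),

$$\nabla_xH\cdot(x-x')\ge d^2+\tfrac14|\hat w-\omega(s)|\ge\Delta .$$

The product in (5) is therefore at least $\nu^2/2-2\eta M=\nu^2/4\ge\eta/2$.

*Case 2: $x\in U$ and $\Delta\le\nu^2/2$.* Here $\partial_\sigma\Phi_P=\beta=1$, and $w<2$ because $\omega\le1$. If $\sigma>-\eta/2$, replace $\sigma$ by $-\eta$. Otherwise the first component of $F_P$ is at most $M-\Lambda\eta/2=-1$, and we replace $w$ by $w+1$. Either change gives (5).

*Case 3: $x\notin U$ or $\Delta\ge\nu^2$.* Here $\beta$ attains its minimum $-1$, so $\nabla\beta=0$. If $\sigma<\eta/2$, replace $\sigma$ by $\eta$. Otherwise the first component of $F_P$ is at least 1, and if $w\ge-R-4$ we replace $w$ by $w-1$.

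It remains to treat $w<-R-4$. Then $\nabla_x\Phi_P=\nabla h(x-x_*)$, and $|x-x_*|\ge\nu$ by (9). Moving $x$ a distance $\nu$ toward $x_*$ makes the product in (5) at least $\nu^2$. □

We now transfer the nonlinearity from the operator to the feasible set. Fix $\tau\in(0,1/4]$. For $u=(z,t)=(w,\sigma,x,t)$, consider the bilinear form

$$a_\tau(u,u')=-z\cdot z'-tt'+\tau(\sigma w'-w\sigma'). \tag{11}$$

Put $L=\Lambda/(2\tau)\ge64M$ and $N=20R$, and define

$$\psi_P(z)=\tfrac12|z|^2+\tau\sigma w+\Phi_P(z)/L,\qquad \Psi_P(z,t)=\psi_P(z)+\tfrac12t^2,$$

$$C_P=\{(z,t):z\in\Omega,\ t\ge2N,\ \Psi_P(z,t)\le10N^2\}. \tag{12}$$

On $\Omega$ we have $|z|\le10R$, $|\psi_P|\le N^2$ and $|\nabla\psi_P|\le N$. Moreover, $\psi_P$ is $\frac12$-strongly convex and has a 2-Lipschitz gradient. Hence $C_P$ is nonempty and convex, and $t\le5N$ on it. It is compact if the graph is finite.

**Lemma 6.** *Let $c_1=\eta^2/(96L^2)$. If $u=(z,t)\in C_P$ and $z$ satisfies the hypothesis of Lemma 5(iii), then $a_\tau(u,u-u')\ge c_1$ for some $u'\in C_P$.*

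*Proof.* If $t\le3N$, take $u'=(z,4N)$. This gives the value $t(4N-t)\ge2N^2\ge c_1$.

Let $t>3N$, and take $z'$ from (5). With $\theta=\eta/(24L)$, put

$$z''=z+\theta(z'-z),\qquad t''=\bigl(t^2+2\psi_P(z)-2\psi_P(z'')\bigr)^{1/2}.$$

Then $t''\ge2N$ and $\Psi_P$ is unchanged, so $u'=(z'',t'')\in C_P$. Also

$$|t''-t|=\frac{2|\psi_P(z)-\psi_P(z'')|}{t+t''}\le|z-z''|.$$

It follows that

$$t(t''-t)=\psi_P(z)-\psi_P(z'')-\tfrac12(t''-t)^2\ge\nabla\psi_P(z)\cdot(z-z'')-\tfrac32|z-z''|^2 .$$

Since $\nabla\psi_P(z)-z+\tau(\sigma,-w,0)=F_P(z)/L$, we obtain

$$a_\tau(u,u-u')\ge\frac{\theta\eta}{2L}-6\theta^2=c_1 .\qquad\square$$

**Lemma 7.** *Suppose that $\dim Z<\infty$, that the graph is finite, and that one injective linear map places all the sets $C_P$ in $B$. Then for each query there are at most three edges, chosen independently of $P$, whose states determine the answer for $C_P$.*

*Proof.* Identify the sets with their images, and keep the norm $|\cdot|$. By Lemma 5(i), $|\Psi_P-\Psi_{P'}|\le1/64$ for any two paths. Fix a path $P_0$, and let

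$$C_+=\{(z,t):z\in\Omega,\ t\ge2N,\ \Psi_{P_0}(z,t)\le10N^2+\tfrac1{64}\}.$$

This compact convex set contains every $C_P$, and $\Psi_P\le10N^2+\frac1{32}$ on it.

Let $(D,f)$ be a query. If $C_+\cap D=\emptyset$, the answer is the same for all $P$. Otherwise let $u_+$ be the solution on $C_+\cap D$ given by Lemma 2.

We claim that if the answer for $C_P$ is a point $u$, then $|u-u_+|\le\frac12$. Suppose not, and put $v=(u+u_+)/2$. Strong convexity gives

$$\Psi_P(v)\le10N^2+\tfrac1{64}-\tfrac1{16}|u-u_+|^2\le10N^2 .$$

So $v\in C_P\cap D$, and $0\le f(u,v)\le\frac12f(u,u_+)$. We also have $f(u_+,u)\ge0$. This contradicts strict monotonicity and proves the claim.

Take the edges within distance 40 of the $x$-component of $u_+$. If their states agree for $P$ and $P'$, then $C_P$ and $C_{P'}$ coincide within distance 1 of $u_+$, by Lemma 5(ii). So an answer $u$ for $C_P$ lies in $C_{P'}\cap D$ and minimizes $f(u,\cdot)$ locally on that set. By convexity it is a global minimizer, and hence it is the answer for $C_{P'}$. The argument is symmetric in $P$ and $P'$, so the reports of emptiness also agree. □

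Let $B_2^n$ denote the Euclidean unit ball.

**Lemma 8.** *Let $K\subseteq\rho B_2^n$ be a convex body, where $\rho\ge2$. Let $m\ge4$ be even, with*

$$m\le m_*:=\frac{h_0\operatorname{vol}K}{256\rho^2\operatorname{vol}(400B_2^n)} .$$

*Then there is a thick graph with $m$ vertices in $100\rho B_2^2\times K$ in which at least $h_0m/8$ edges leave every set of between $m/4$ and $m/2$ vertices.*

*Proof.* Take the graph of Lemma 4. Color it greedily with ten colors so that vertices at graph distance at most two have different colors. Identify the colors with the corners of a regular decagon of circumradius $100\rho$. Place each vertex at the pair formed by its color and an independent uniform point of $K$.

Three distinct corners of the decagon determine angles of at least $18^\circ$. The second components turn each edge by less than $2^\circ$. The edge lengths lie in $[60\rho,202\rho]$. Hence conditions (i) and (iii) of Definition 5 hold.

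Divide each edge into $\lceil3\rho\rceil$ equal parts. If two disjoint edges come within distance 100, then one of at most $16\rho^2$ pairs of division points is within distance 200. Each division point gives weight at least $1/2$ to one endpoint of its edge. Conditioning on the other three endpoints bounds the probability for one pair by $\operatorname{vol}(400B_2^n)/\operatorname{vol}K$.

There are at most $2m^2$ pairs of edges. So the expected number of pairs violating condition (ii) is at most $2m^2h_0/(16m_*)\le h_0m/8$. Fix an outcome with no more violations than this, and delete one edge from each violating pair. Each set under consideration had at least $h_0m/4$ outgoing edges, so it retains at least $h_0m/8$. □

**Lemma 9.** *If $m\ge14$, the first edge $p_0p_1$ in the graph of Lemma 8 can be chosen so that the following holds. Suppose that a deterministic procedure asks for the states of fewer than $h_0m/8-3$ edges and then outputs a point $x$. Then, for some finite path, its output is at distance at least 5 from the last vertex.*

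*Proof.* Some component has more than $m/2$ vertices. Otherwise a union of components would have between $m/4$ and $m/2$ vertices and no outgoing edge. Let $p_0$ be a leaf of a spanning tree of this component, and let $p_1$ be its neighbor in the tree. Declare the other edges at $p_0$ unused. Let $\mathcal A$ be the component without $p_0$.

We answer the questions while maintaining three properties:

- $\mathcal A$ is connected by edges that have not been asked about;
- the current path meets $\mathcal A$ exactly in its last vertex;
- every edge leaving $\mathcal A$ has been asked about or is incident to $p_0$.

The path will be extended only along unasked edges inside $\mathcal A$, so earlier answers remain true.

Suppose that the edge in question is not a bridge of the graph of unasked edges on $\mathcal A$. Then we report its current state. If it is a bridge, let $\mathcal A'$ be a largest of its two sides. If the path ends on the other side, extend it through that side and across the bridge. Then report the state of the bridge, and replace $\mathcal A$ by $\mathcal A'$. All three properties persist.

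Initially $|\mathcal A|\ge m/2$, and each replacement keeps at least half of the vertices. If $|\mathcal A|\le m/2$ ever holds, then $|\mathcal A|\ge m/4$ at the first such time. By Lemma 8, at least $h_0m/8-3$ edges have then been asked about, which is excluded.

So $|\mathcal A|>7$ at the end. The ball of radius 5 about $x$ meets at most three edges, and hence contains at most six vertices of $\mathcal A$. Extend the path, if necessary, to end at a vertex of $\mathcal A$ outside this ball. □

We can now return to the operator $A$. Call $y_1,\dots,y_5\in X$ a *$\tau$-frame* if

$$a(y_i,y_i)=-1,\qquad a(y_2,y_1)=-a(y_1,y_2)=\tau\in(0,1/4],$$

and all other values $a(y_i,y_j)$ vanish. Let $X_0$ be the subspace of vectors that are $a$-orthogonal to the frame. It has codimension at most 10.

**Lemma 10.** *If $A$ is not symmetric and $r(A)\ge9$, then a $\tau$-frame exists for some $\tau$.*

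*Proof.* Let $a'$ be the skew part of $a$, and choose $u_1,u_2$ with $a'(u_1,u_2)\ne0$. Let $v_1,v_2,v_3$ be a basis of a negative definite subspace. The polynomial $\theta\mapsto a'(v_1+\theta u_1,v_2+\theta u_2)$ is nonzero. Hence a small perturbation gives a three-dimensional negative definite subspace on which $a'\ne0$.

The $(-q)$-orthonormal pairs in this subspace form a connected set, on which $a'$ takes both signs. So some such pair satisfies $a'(y_2,y_1)\in(0,1/4]$. Now choose $y_3,y_4,y_5$ successively in a nine-dimensional negative definite subspace. They are subject to at most 4, 6 and 8 linear conditions, respectively. □

**Lemma 11.** *Given a $\tau$-frame, there is $c>0$, depending only on $\tau$, $\|A\|$ and $\max_i\|y_i\|$, with the following property. Let $n\ge1$, and let $x_1,\dots,x_n\in X_0$ be pairwise $a$-orthogonal with $q(x_i)=-1$. Put $K_0=\{\xi\in\mathbb R^n:\|\sum_i\xi_ix_i\|\le1\}$. Then*

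$$Q_A(\varepsilon)\ge c\,\varepsilon\left(\frac c\varepsilon\right)^{n/2}\frac{\operatorname{vol}K_0}{\operatorname{vol}B_2^n},\qquad 0<\varepsilon<c. \tag{13}$$

*Proof.* Take $Z=\mathbb R^2\times\mathbb R^n$, and define

$$Y(w,\sigma,(s_1,s_2,\xi),t)=wy_1+\sigma y_2+ty_3+s_1y_4+s_2y_5+\sum_i\xi_ix_i .$$

Then $a(Yu,Yu')=a_\tau(u,u')$. In particular, $Y$ is injective.

Let $\delta=(2\varepsilon/c_1)^{1/2}$. For a small $\theta>0$, put $K=(\theta/\delta)K_0$ and $\rho=\theta\|A\|^{1/2}/\delta$. Since $|\xi|^2=-q(\sum_i\xi_ix_i)$, we have $K\subseteq\rho B_2^n$. Also $\rho\ge2$ for small $\varepsilon$.

Consider a graph from Lemma 8, with $R=101\rho$. On $\delta C_P$, the $\xi$-component lies in $3\theta K_0$, and the other five coordinates are $O(\theta\|A\|^{1/2})$. We may therefore fix $\theta$, depending only on $\|A\|$ and $\max_i\|y_i\|$, so that $\delta Y(C_P)\subseteq B$ for every $P$.

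Since $\delta^2c_1>\varepsilon$, Lemma 6 shows that every $\varepsilon$-solution on $\delta Y(C_P)$ locates the last vertex of $P$ within distance less than 5. By Lemma 7, each query can be answered by asking about three edges. Lemma 9 now gives

$$3Q_A(\varepsilon)\ge h_0m/8-3$$

for every even $m$ with $14\le m\le m_*$. Together with $Q_A(\varepsilon)\ge1$, this shows that $Q_A(\varepsilon)$ is at least an absolute multiple of $m_*$. Substituting $K$ and $\rho$ into $m_*$ gives (13). □

## 4. Main Result

We begin with the upper bound for the nonlinear problem. Write $\Theta(u,v)$ for the left side of (1), and suppose that $G$ has the defect $\alpha(u,v)=-|\ell(v-u)|^2$ with $\ell\colon X\to\mathbb R^r$.

*Algorithm 1.* Choose a maximal $\varepsilon/(24\|\ell\|)$-separated subset of $\|\ell\|B_2^r$, or the set $\{0\}$ if $\ell=0$. For each point $y$ of this set, let $u(y)$ be the answer for $D=B$ and

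$$f_y(u,v)=\Theta(u,v)+2(\ell u-y)\cdot\ell(v-u)+\frac\varepsilon4\langle\nabla g(u),v-u\rangle. \tag{14}$$

Output a point $u(y)$ for which $|\ell u(y)-y|$ is smallest.

**Theorem 1.** *Let $G$ and $b$ satisfy Assumption 1, and let $G$ satisfy (4) with $\alpha(u,v)=-|\ell(v-u)|^2$. Then Algorithm 1 finds an $\varepsilon$-solution of (1) with at most $(1+48\|\ell\|^2/\varepsilon)^r$ queries.*

*Proof.* Assumption 1 and (4) give $\Theta(u,v)+\Theta(v,u)\le|\ell(v-u)|^2$. So (14) is a query for every $y\in\mathbb R^r$. For $u=u(y)$ and $u'=u(y')$,

$$0\le f_y(u,u')+f_{y'}(u',u)\le-|\ell(u-u')|^2+2(y-y')\cdot\ell(u-u').$$

Thus $y\mapsto\ell u(y)$ is a 2-Lipschitz self-map of $\|\ell\|B_2^r$. By Brouwer's theorem it has a fixed point. If $\ell\ne0$, the chosen point nearest to it satisfies $|\ell u(y)-y|\le\varepsilon/(8\|\ell\|)$.

At the output, each of the last two terms in (14) is therefore at most $\varepsilon/2$. This proves (1). A comparison of volumes gives the number of queries. □

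**Theorem 2.** *Let $X$ be reflexive, and let $A\colon X\to X^*$ be bounded and linear. Then the following hold as $\varepsilon\downarrow0$.*

*(i) If $A$ is symmetric, then $Q_A(\varepsilon)=O(\varepsilon^{-2})$.*

*(ii) If $r(A)<\infty$, then $Q_A(\varepsilon)=O(\varepsilon^{-r(A)})$.*

*(iii) If $A$ is not symmetric, then for each integer $0\le r\le r(A)$ there is $c>0$ such that*

$$Q_A(\varepsilon)\ge c\,\varepsilon^{-(r-14)/4}.$$

*(iv) If $A$ is not symmetric and $q$ is not weakly sequentially lower semicontinuous, then there is a nonempty closed convex $C\subseteq B$ with no $\varepsilon$-solution for small $\varepsilon$.*

*Proof.* We treat the four assertions in turn.

*Step 1. Symmetric operators.* We use the Frank–Wolfe argument (see [15]). One query provides a point $u\in C$. Given $u$, the query

$$f(v,y)=\langle Au+\tfrac\varepsilon4\nabla g(v),y-v\rangle$$

returns $v\in C$ with $\langle Au,v-y\rangle\le\varepsilon/2$ for all $y\in C$. If $\langle Au,u-v\rangle\le\varepsilon/2$, then $u$ is an $\varepsilon$-solution. Otherwise put $\theta=\varepsilon/(8\|A\|+1)$. Symmetry gives

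$$q(u+\theta(v-u))\le q(u)-\theta\varepsilon+4\theta^2\|A\|\le q(u)-\theta\varepsilon/2 .$$

Replace $u$ by $u+\theta(v-u)$ and repeat. Since $|q|\le\|A\|$ on $B$, the process stops after $O(\varepsilon^{-2})$ steps.

*Step 2. Finite index.* Assertion (ii) follows from Lemma 1 and Theorem 1.

*Step 3. The lower bound.* We may assume that $r>14$. Take a frame from Lemma 10 and a negative definite subspace $E$ of dimension $r$. Let $n=\lfloor(r-9)/2\rfloor$.

Choose pairwise $a$-orthogonal vectors $x_1,\dots,x_n\in E\cap X_0$ with $q(x_i)=-1$. This is possible because $x_i$ is subject to at most $10+2(i-1)<r$ linear conditions. Lemma 11 bounds $Q_A(\varepsilon)$ below by a multiple of $\varepsilon^{1-n/2}$. Since $n/2-1\ge(r-14)/4$, assertion (iii) follows.

*Step 4. Nonexistence.* Suppose that $u_j\rightharpoonup u$ and $\lim q(u_j)<q(u)$. Then $v_j=u_j-u$ is weakly null and $\lim q(v_j)<0$.

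A closed subspace of finite codimension is the range of a bounded projection $\Pi$ for which $I-\Pi$ has finite rank. Thus $\|v_j-\Pi v_j\|\to0$. So there is a constant $M'$ such that every such subspace contains a vector $x$ with $q(x)=-1$ and $\|x\|\le M'$. In particular, $r(A)=\infty$ by Lemma 1.

Take a frame, and choose inductively pairwise $a$-orthogonal vectors $x_0,x_1,\ldots\in X_0$ with $q(x_i)=-1$ and $\|x_i\|\le M'$. In $Z=\ell_2$, the points $p_i=200e_i$, $i\ge0$, form a thick infinite path $P$. The elements of $W$ are finitely supported and bounded in $\ell_1$. Hence the map

$$Y(w,\sigma,\xi,t)=wy_1+\sigma y_2+ty_3+\sum_i\xi_ix_i$$

sends $C_P$ onto a bounded convex set. Choose $\delta>0$ with $\delta Y(C_P)\subseteq B$, and let $C$ be the closure of $\delta Y(C_P)$.

By Lemma 6, $\sup_{v\in C}a(u,u-v)\ge\delta^2c_1$ for all $u\in\delta Y(C_P)$. This supremum is norm continuous in $u$, so the bound holds on all of $C$. □

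In Hilbert space, the eigenvalues give a finer estimate. Let $S\ge0$ be the negative part of $(A+A^*)/2$. If $S$ is compact, then $q$ is weakly sequentially lower semicontinuous. If it is not compact, then $q$ stays below a negative constant on an orthonormal sequence, and Theorem 2(iv) applies to nonsymmetric $A$.

For compact $S$, list its positive eigenvalues with multiplicity as $\lambda_1\ge\lambda_2\ge\cdots$, adding zeros if the list is finite. Put

$$V(\varepsilon)=\prod_{i\ge1}\max\{1,\lambda_i/\varepsilon\}^{1/2}. \tag{15}$$

**Theorem 3.** *Let $A$ be a nonsymmetric bounded linear operator on a Hilbert space, and suppose that $S$ is compact. Then there is $c>0$, depending on $A$, such that*

$$c\,\varepsilon^{7/2}\,V(\varepsilon/c)^{1/2}\le Q_A(\varepsilon)\le\frac{V(\varepsilon/36)}{c\,\varepsilon},\qquad 0<\varepsilon<c. \tag{16}$$

*If $A-A^*$ has finite rank $k$, then also*

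$$Q_A(\varepsilon)\ge c\,\varepsilon^{6+k/2}\,V(\varepsilon/c). \tag{17}$$

*The upper bound uses only metric projections onto $C$.*

*Proof.*

*Step 1. A net for the defect.* Let $n$ be the number of eigenvalues exceeding $\varepsilon/4$. Take a maximal $\frac12\sqrt\varepsilon$-separated subset of the ellipsoid with semiaxes $\sqrt{\lambda_1},\dots,\sqrt{\lambda_n}$. By comparison of volumes, it has at most

$$\prod_{i\le n}6\sqrt{\lambda_i/\varepsilon}\le V(\varepsilon/36)$$

points. Pull it back under $S^{1/2}$ to a set $\mathcal N\subseteq B$ in the span of the first $n$ eigenvectors. The remaining eigenvalues are at most $\varepsilon/4$. So for each $u\in B$, some $y\in\mathcal N$ satisfies $\langle S(u-y),u-y\rangle\le\varepsilon/2$.

*Step 2. The upper bound.* Put $\operatorname{gap}(u)=\max_{v\in C}a(u,u-v)$. For $y\in\mathcal N$, the function

$$\mathcal L_y(u,v)=a(u,u-v)+\langle S(u-y),u-y\rangle$$

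is convex in $u$ and affine in $v$, and its gradient has Lipschitz constant $O(\|A\|)$. For such a function on $C\times C$, the averaged extragradient method has duality gap $O(\|A\|/j)$ after $j$ steps [8]. The proof there applies unchanged in Hilbert space. Thus $O(1/\varepsilon)$ projections give $u_y\in C$ with

$$\operatorname{gap}(u_y)\le\max_{v\in C}\mathcal L_y(u_y,v)\le\min_{u\in C}\max_{v\in C}\mathcal L_y(u,v)+\varepsilon/4 .$$

By Lemma 3, some $u_*\in C$ has zero gap. Applying Step 1 to $u_*$ shows that $\operatorname{gap}(u_y)\le3\varepsilon/4$ for some $y\in\mathcal N$.

The point $\operatorname{proj}_C(-2Au_y/\varepsilon)$ minimizes $a(u_y,v)+\frac\varepsilon4\|v\|^2$ on $C$. So one more projection gives a lower estimate of $\operatorname{gap}(u_y)$ with error at most $\varepsilon/4$. The point $u_y$ with the smallest estimate is an $\varepsilon$-solution.

*Step 3. The lower bounds.* If $r(A)\le10$, then $V(\varepsilon)=O(\varepsilon^{-5})$, and both bounds follow from $Q_A\ge1$. Otherwise take a frame. For $j\le r(A)$, let $E_j$ be the span of the first $j$ eigenvectors of $S$. Then $q(x)\le-\lambda_j\|x\|^2$ on $E_j$.

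By the count in Step 3 of Theorem 2, we can choose the vectors of Lemma 11 with $x_i\in E_{2i+9}$, as long as $\lambda_{2i+9}>0$. Hadamard's inequality gives

$$\frac{\operatorname{vol}K_0}{\operatorname{vol}B_2^n}=\det\bigl(\langle x_i,x_j\rangle\bigr)^{-1/2}\ge\prod_{i\le n}\|x_i\|^{-1}\ge\prod_{i\le n}\lambda_{2i+9}^{1/2}.$$

Let $c$ be the constant in (13), and put $\mu_j=\max\{1,c\lambda_j/\varepsilon\}^{1/2}$. Take $n$ to be the number of indices $i\ge1$ with $\mu_{2i+9}>1$. Then (13), or $Q_A\ge1$ if $n=0$, gives

$$Q_A(\varepsilon)\ge c\varepsilon\prod_{i\ge1}\mu_{2i+9}\ge c\varepsilon\Bigl(\prod_{j\ge11}\mu_j\Bigr)^{1/2}.$$

The ten omitted factors have product $O(\varepsilon^{-5})$. After decreasing $c$, this proves the lower bound in (16).

If $A-A^*$ has rank $k$, choose all the $x_i$ in its kernel. There, $a$-orthogonality to an earlier vector is a single linear condition. So we can take $x_i\in E_{i+k+10}$. The same argument gives $Q_A(\varepsilon)\ge c\varepsilon\prod_{j\ge k+11}\mu_j$, and (17) follows. □

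## 5. Consequences

Lemma 1 and Theorem 2 identify the linear operators that can be handled at polynomial cost.

**Corollary 1.** *Let $A$ be a bounded linear operator from a reflexive space to its dual. Then $Q_A(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $A$ is symmetric or is relaxed $\alpha$-monotone with a quadratic defect of finite rank.*

Lemma 3 and Theorem 2(i), (iv) show that the boundary for existence lies elsewhere.

**Corollary 2.** *For such an operator, (2) has an $\varepsilon$-solution for every $C$ and every $\varepsilon>0$ if and only if $A$ is symmetric or $q$ is weakly sequentially lower semicontinuous.*

The next statement restates Theorem 2(iii) for iterative methods. By Remark 2, it covers extragradient, proximal and hybrid schemes, with any inertial parameters and step sizes, provided that their subproblems are strictly monotone.

**Corollary 3.** *Let $A$ be nonsymmetric with $14<r(A)<\infty$. Consider a deterministic method that accesses $C$ only through a bounded number of queries per step and produces points $u_n\in C$. Then there is $c>0$ such that*

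$$\sup_{C}\ \sup_{v\in C}\langle Au_n,u_n-v\rangle\ge c\,n^{-4/(r(A)-14)},\qquad n\ge1 .$$

**Corollary 4.** *Under the assumptions of Theorem 3, suppose that $\lambda_i\asymp i^{-s}$ for some $s>0$. Then $\log Q_A(\varepsilon)\asymp\varepsilon^{-1/s}$ as $\varepsilon\downarrow0$.*

*Proof.* Stirling's formula gives $\log V(\varepsilon)\asymp\varepsilon^{-1/s}$. Now apply (16). □

## 6. Examples

*Example 1.* On $X=L_2[0,1]$, let

$$(A_\theta u)(t)=-\int_0^1\bigl(\min\{s,t\}-st\bigr)u(s)\,ds+\theta\int_0^1(t-s)u(s)\,ds .$$

The first kernel is the Dirichlet Green function, so $\lambda_i=(\pi i)^{-2}$. The second term is skew and has rank two when $\theta\ne0$.

The trifunction $\langle A_\theta w,v-u\rangle$ satisfies (4) with the weakly sequentially continuous defect $\alpha(u,v)=q(v-u)$, which does not depend on $\theta$. Exact solutions exist on every $C$. Nevertheless,

$$Q_{A_0}(\varepsilon)=O(\varepsilon^{-2}),\qquad \log Q_{A_\theta}(\varepsilon)\asymp\varepsilon^{-1/2}\quad\text{for every }\theta\ne0 .$$

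*Example 2.* On $\mathbb R^d$ with $d\ge8$, let $Au=-u+\frac14(u_2e_1-u_1e_2)$. The vectors $e_1,\dots,e_5$ form a $\frac14$-frame. Apply Lemma 11 to $e_6,\dots,e_d$, and use Steps 1 and 2 of Theorem 3. This gives an absolute constant $c>0$ with

$$c^2\,(c/\varepsilon)^{(d-7)/2}\le Q_A(\varepsilon)\le(c\varepsilon)^{-1}(36/\varepsilon)^{d/2},\qquad0<\varepsilon<c .$$

At a fixed small accuracy, the cost is exponential in $d$. Without the skew term, it is $O(\varepsilon^{-2})$ uniformly in $d$.

*Example 3.* Let $O\subset\mathbb R^d$ be a bounded domain, let $\xi\in\mathbb R^d$, and let $\mu>0$. On $H_0^1(O)$, consider

$$a(u,v)=\int_O\bigl(\nabla u\cdot\nabla v+(\xi\cdot\nabla u)v-\mu uv\bigr).$$

The index $r$ is the number of Dirichlet eigenvalues below $\mu$, counted with multiplicity. If $\xi=0$, then $Q_A(\varepsilon)=O(\varepsilon^{-2})$ for every $\mu$. If $\xi\ne0$, Theorem 3 gives, for small $\varepsilon$,

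$$c\,\varepsilon^{-(r-14)/4}\le Q_A(\varepsilon)\le c^{-1}\varepsilon^{-r/2-1}.$$

## 7. Conclusion

We have determined which linear variational inequalities in a reflexive Banach space reduce to polynomially many strictly monotone problems over the feasible set. They are the symmetric ones and those with a quadratic monotonicity defect of finite rank. A compact defect of infinite rank preserves existence, but any nonzero skew part then rules out a polynomial bound.

The lower bounds concern deterministic algorithms and worst-case feasible sets. They do not exclude faster methods on special sets, such as obstacle constraints. When the skew part has infinite rank, the gap between $V^{1/2}$ and $V$ in (16) remains open.
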